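# WHEN DO VIRTUAL TRANSITIONS PRESERVE ROLLOUT STABILITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear dynamics model fitted by least squares to a stationary process is stable, however badly it is misspecified. Virtual-transition temporal-difference (TD) learning changes the fit by coupling the residuals of paired examples. We determine exactly which pairing rules keep the guarantee. Every stationary pairing rule with discount $\gamma$ falls into one of two cases: either some feature map gives exponentially growing rollouts, or rollouts are amplified by at most $2/(1-\gamma)$, uniformly over features, dimension, and horizon. An explicit operator inequality decides which case holds. For time-homogeneous rules it reduces to a symmetry condition and the requirement that the pairing advance no frequency by more than half a time step. The bound then improves to $\sqrt{10/(1-\gamma)}$, whose order is optimal. Same-time cross-trajectory pairing is stable at every discount, whereas pairing an example with its physical successor is stable exactly when $\gamma\le1/3$. On weakly mixing dynamics, the only stable rule with a transition density and a positive discount is uniform pairing.

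## 1 INTRODUCTION

Learned PDE solvers are applied repeatedly to their own output, so a small systematic amplification can outweigh any gain in one-step accuracy. Anonymous (2027) train such models by virtual-transition TD, in which each example's target is corrected by the residual of a partner example. Their dataset carries two transition structures: the physical dynamics and the pairing rule. Their theory concerns a correctly specified model with noisy targets at a fixed horizon.

Simulation data are often noise-free, with residuals arising because the model cannot represent the dynamics. In that regime the pairing rule changes the learned model even with infinite data. We ask: **how must the virtual transition be related to the physical one for the learned dynamics to remain stable?** We answer this for linear models on arbitrary features, in three parts.

First, we characterize the stability-preserving rules among all stationary Markov kernels. We also show that ruling out exponential growth for every feature map forces a rollout bound depending only on $\gamma$. In particular, refining the spatial resolution cannot produce unbounded transient growth.

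Second, we make the criterion explicit for rules that commute with the dynamics and for rules that have a density. For the former we obtain the optimal order of the rollout bound.

Third, we evaluate the six rules compared by Anonymous (2027). Five are stable at every discount. The exception is the rule that follows the physical dynamics, for which we compute the threshold and the worst growth rate. Above the threshold, every smooth feature map that is not closed under the dynamics gives an unstable model once the time step is small enough.

## 2 Background and related work

### 2.1 Stability of fitted linear dynamics

**Orthogonal projection.** On stationary data, least squares compresses the unitary time shift orthogonally onto the feature space, and so yields a contraction. This mechanism underlies the stability of linear prediction (Delsarte et al., 1987), eigenvalue locations for Hankel dynamic mode decomposition (Korda et al., 2020), and recent resolvent bounds for Koopman finite sections (Xu et al., 2026). Other methods enforce stability by constraining the fit (Colbrook, 2023).

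**Oblique projection.** TD is an unconstrained oblique projection, and the contraction argument does not cover it in general. One special case is familiar: pairing with the physical predecessor is a harmonic Rayleigh–Ritz projection (Morgan, 1991). Resolvent estimates alone would give a bound proportional to the dimension, through the Kreiss matrix theorem (Spijker, 1991).

### 2.2 TD over training examples

Pan et al. (2025) introduced TD on a Markov chain of training examples and identified when its fixed point equals generalized least squares. Anonymous (2027) bound the loss from inexact covariance matching and transfer the bound to leading-order rollout risk. Neither characterizes stability of the fitted dynamics. That question is distinct from convergence of the training iteration (Tsitsiklis & Van Roy, 1997).

Our energy estimate uses the multiplier idea of Zames & Falb (1968) and Nevanlinna & Odeh (1981). In those works a multiplier gives a sufficient condition. Here stability forces one particular multiplier, which comes from the Wiener–Hopf factorization of a random walk determined by the pairing rule.

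## 3 Virtual-transition TD on stationary dynamics

**Assumption 3.1 (Stationary data).** Examples form a standard Borel probability space $(\Omega,\mu)$. The physical dynamics $\Phi$ is invertible and preserves $\mu$, and almost every orbit is infinite. An example $\omega\sim\mu$ is paired with $\omega'\sim P(\omega,\cdot)$, where $\mu$ is stationary for the Markov kernel $P$. The discount is $\gamma\in[0,1)$.

Noninvertible and stochastic stationary processes are included by taking $\Phi$ to be the shift on two-sided paths. On complex $L^2(\mu)$, with inner product conjugate-linear in its first argument, set
$$Uf=f\circ\Phi,\qquad S=I-\gamma P,\qquad \operatorname{Re}T=(T+T^*)/2 .$$
Then $U$ is unitary and $\|P\|\le1$, so $(1-\gamma)I\preceq\operatorname{Re}S\preceq(1+\gamma)I$.

A *feature map* is a function $x:\Omega\to\mathbb R^q$, for any finite $q$, with linearly independent coordinates in $L^2$. It may be a discretized field, a window of frames, or a fixed nonlinear encoding. With residual $e=Ax-x\circ\Phi$, the TD fixed point is the unique matrix $A$ satisfying
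$$\mathbb E\big[(e(\omega)-\gamma e(\omega'))\,x(\omega)^\top\big]=0 .$$
Let $\mathcal X=\{v^\top x:v\in\mathbb C^q\}$, let $\Pi$ be the orthogonal projection onto $\mathcal X$, and define $B:\mathcal X\to\mathcal X$ by $B(v^\top x)=v^\top Ax$. The fixed-point equation becomes
$$\langle y,S(Bf-Uf)\rangle=0\qquad\text{for all }f,y\in\mathcal X. \tag{1}$$

The *rollout gain* is $G_H(x)=\|B^H\|$. In particular,
$$\mathbb E\|A^Hx\|_2^2\le G_H(x)^2\,\mathbb E\|x\|_2^2 .$$
The true dynamics preserves this energy, and supervised training ($\gamma=0$) has $G_H\le1$.

**Definition 3.2.** The pair $(P,\gamma)$ is *stable* if $A$ has spectral radius at most one for every feature map.

Having spectral radius above one is an open condition on the moments in (1). Any instability therefore also occurs within every $L^2$-dense class of features, and for all sufficiently accurate empirical moments.

## 4 Stability and Rollout Growth

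### 4.1 A dichotomy for arbitrary virtual transitions

Let $p_k$ be the probability that the partner lies exactly $k$ physical steps ahead. Define
$$p_k=\Pr(\omega'=\Phi^k\omega),\qquad s(\lambda)=1-\gamma\sum_{k\in\mathbb Z}p_k\lambda^k,\qquad \psi(\theta)=\arg s(e^{i\theta})\in(-\tfrac\pi2,\tfrac\pi2).$$
Since orbits are infinite, $\sum_kp_k\le1$.

**Theorem 4.1 (Stability dichotomy).** *Under Assumption 3.1, the following are equivalent.*

*(a) $(P,\gamma)$ is stable.*

*(b) For every $|\lambda|=1$,*
$$\operatorname{Re}\big[\,\overline{s(\lambda)}\;S\,(I-\bar\lambda U)\big]\succeq0. \tag{2}$$

*(c) $G_H(x)\le 2/(1-\gamma)$ for every feature map and every horizon.*

The next consequence shows that a stable rule accumulates closure error at most linearly.

**Corollary 4.2 (Exact rollout error).** *Let $K=\sup_{H\ge0}G_H(x)<\infty$ and $\varepsilon=\|(I-\Pi)U\Pi\|$. For every $f\in\mathcal X$ and $H\ge1$,*
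$$\|U^Hf-B^Hf\|\le \frac{HK\varepsilon}{\sqrt{1-\gamma^2}}\,\|f\| .$$

### 4.2 Time-homogeneous transitions

Call $P$ *time-homogeneous* if $PU=UP$. This means that advancing both members of a sampled pair leaves the law of the pair unchanged.

**Theorem 4.3 (Half-step criterion).** *A time-homogeneous $(P,\gamma)$ is stable if and only if*

*(i) $s(U)^*S$ is self-adjoint, and*

*(ii) $\theta\mapsto\psi(\theta)+\theta/2$ is nondecreasing on $\mathbb R$.*

*In that case, for every feature map and horizon,*
$$G_H(x)^2\le\frac{10}{1-\gamma}. \tag{3}$$

When $\psi$ is differentiable, (ii) reads $-\psi'\le\frac12$, a one-sided bound on group delay. For a *lag rule* $P=\sum_kp_kU^k$, condition (i) is automatic. If there are finitely many lags, then
$$\delta:=-\psi'(0)=\frac{\gamma}{1-\gamma}\sum_kk\,p_k . \tag{4}$$
This is the expected advance in physical time of a virtual chain stopped with probability $1-\gamma$ before each move. Stability requires it to be at most half a step, and (ii) imposes the corresponding requirement at every frequency.

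**Remark 4.4 (Stable rules need not be time-homogeneous).** Let $\Phi$ be the left shift on fair coin sequences, and let $P$ keep $(\omega_k)_{k\ge0}$ and redraw the past. Then $U^*PU$ projects onto functions of $(\omega_k)_{k\ge-1}$, so $U^*PU\succeq P$ and $U^*PU\ne P$. Thus $U$ is a contraction in the $S$-inner product. By (1), so is $B$. Such a $P$ is a Lyapunov operator of the kind studied by Misra et al. (1979).

### 4.3 Transitions with a density

Rules that weight partners by a similarity kernel have the form
$$P(\omega,d\omega')=\rho(\omega,\omega')\,\mu(d\omega').$$

**Theorem 4.5 (Rigidity).** *For $\gamma>0$, such a rule is stable if and only if*
$$\rho(\omega,\omega')=\rho(\omega',\omega)=\rho(\Phi\omega,\Phi\omega')\quad\text{almost everywhere}.$$
*If $\Phi$ is weakly mixing, this holds only for $\rho\equiv1$.*

Detailed balance, which the efficiency bound of Anonymous (2027) assumes, is therefore not sufficient for stability. Proposition 5.2 shows that it is not necessary either.

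## 5 Consequences for virtual-transition design

For $M\ge2$ aligned trajectories, take $\Omega=\Omega_0\times\{1,\dots,M\}$. Here $\Omega_0$ holds their joint state, the label is uniform, and $\Phi$ fixes the label. The stationary versions of the six rules of Anonymous (2027) are as follows.

| Rule | Operator $P$ | Stable discounts |
|---|---|---|
| Cross | $I\otimes(\mathbf 1\mathbf 1^\top-I_M)/(M-1)$ | all |
| Symmetric-adjacent | $(U+U^*)/2$ | all |
| Random-time | projection onto $\Phi$-invariant functions | all |
| Global-uniform | projection onto constants | all |
| Self | $I$ | all |
| Forward-adjacent | $U$ | $\gamma\le1/3$ |

### 5.1 Reversible rules

The first five operators are self-adjoint and commute with $U$. For them, $B$ is a contraction in the $S$-inner product. Transient amplification can still occur.

**Proposition 5.1 (Sharp gain of cross pairing).** *For cross pairing,*
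$$\sup_{x,H}G_H(x)^2=\frac{1+\gamma/(M-1)}{1-\gamma}.$$
*Hence (3) is optimal up to an absolute constant.*

### 5.2 Pairing along the trajectory

**Proposition 5.2 (Thresholds and growth rate).** *For $k\ge1$, the rule $P=U^k$ is stable exactly when $\gamma\le1/(2k+1)$, and $P=U^{-k}$ exactly when $\gamma\le1/(2k-1)$. For $P=U$ and $\gamma\ge1/3$, the supremum of the spectral radius over feature maps is*
$$\frac{3-2\sqrt{2(1-\gamma^2)}}{\gamma}. \tag{5}$$

The grid $\{0.1,0.3,0.5\}$ in the transition ablation of Anonymous (2027) straddles the forward threshold. At $\gamma=0.5$, (5) equals $6-2\sqrt6\approx1.101$, which compounds to more than $300$ over $60$ steps. Pairing with the predecessor is stable at every discount.

The instability does not require specially chosen features.

**Proposition 5.3 (Finely sampled flows).** *Let $U=e^{\tau L}$, where $L$ is the skew-adjoint generator of a measure-preserving flow. Fix features in the domain of $L$ and a lag rule with finitely many lags. Put $J=\Pi L|_{\mathcal X}$ and $R=(I-\Pi)L|_{\mathcal X}$. With $\delta$ as in (4), as $\tau\downarrow0$,*
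$$B=e^{\tau J}+\big(\delta-\tfrac12\big)\tau^2R^*R+o(\tau^2).$$
*If $R\ne0$ and $\delta>\frac12$, the spectral radius exceeds one for all sufficiently small $\tau$.*

Least squares thus turns unresolved dynamics into artificial damping. Forward-adjacent TD cancels this damping to leading order at $\gamma=1/3$ and reverses its sign at larger discounts.

## 6 Conclusion

A virtual transition either admits an exponentially unstable fit or bounds all linear rollouts by a constant depending only on the discount. The criterion separating these cases gives a reason to prefer same-time pairing over forward pairing, and it needs no model of the target noise.

**Limitations and future directions.** The results concern population fixed points of linear models on stationary data. They do not cover transient data or jointly trained nonlinear predictors. An unstable rule may still behave well on a particular feature map. For rules that are not time-homogeneous, we do not know whether the bound $2/(1-\gamma)$ can be improved to order $(1-\gamma)^{-1/2}$.

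## References

Anonymous. Virtual-transition temporal-difference learning for autoregressive PDE dynamics models. Submitted to *ICLR*, 2027.

M. J. Colbrook. The mpEDMD algorithm for data-driven computations of measure-preserving dynamical systems. *SIAM J. Numer. Anal.*, 2023.

P. Delsarte, Y. Genin, and Y. Kamp. Stability of linear predictors and numerical range of a linear operator. *IEEE Trans. Inf. Theory*, 1987.

W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

M. Korda, M. Putinar, and I. Mezić. Data-driven spectral analysis of the Koopman operator. *Appl. Comput. Harmon. Anal.*, 2020.

B. Misra, I. Prigogine, and M. Courbage. From deterministic dynamics to probabilistic descriptions. *Physica A*, 1979.

R. B. Morgan. Computing interior eigenvalues of large matrices. *Linear Algebra Appl.*, 1991.

O. Nevanlinna and F. Odeh. Multiplier techniques for linear multistep methods. *Numer. Funct. Anal. Optim.*, 1981.

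Y. Pan, J. Wen, C. Xiao, and P. H. S. Torr. An MRP formulation for supervised learning: Generalized temporal difference learning models. *JAIR*, 2025.

M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 1991.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.

Y. Xu, I. Sakata, and I. Ishikawa. Resolvent-based singular-value diagnostics for data-driven Koopman finite sections. arXiv:2512.24953, 2026.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

---

## A Proofs of the Stability Results

### A.1 Necessity of the operator inequality

**Lemma A.1 (Wave packets).** *For each $|\lambda|=1$ there is a weakly null sequence $z_n\in L^2$ with*
$$\|z_n\|\to1,\quad \|(U-\lambda)z_n\|\to0,\quad \langle z_n,Sz_n\rangle\to s(\lambda),\quad \langle\bar z_n,Sz_n\rangle\to0 .$$
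*In particular, the spectrum of $U$ is the whole unit circle.*

*Proof.* Infinite orbits force $\mu$ to be atomless, so we identify $\Omega$ with $[0,1)$ up to null sets. Let $\xi_m$ take independent values $\zeta_a$, uniform on the unit circle, on the $2^m$ dyadic cells.

Consider any coupling $\nu$ of $\mu$ with itself. Its cell masses satisfy $\nu_{ab}\le2^{-m}$. Orthogonality of monomials in the $\zeta_a$ gives three facts.

- The sum $\sum\nu_{ab}\bar\zeta_a\zeta_b$ has variance at most $2^{-m}$. Its mean $\sum\nu_{aa}$ tends to the $\nu$-mass of the diagonal.
- The sum $\sum\nu_{ab}\zeta_a\zeta_b$ has second absolute moment at most $2\cdot2^{-m}$.
- For $y\in L^2$, $\mathbb E|\langle y,\xi_m\rangle|^2\le2^{-m}\|y\|^2$.

These bounds are summable in $m$, so the corresponding limits hold almost surely. Apply them to a countable dense set of $y$, and to the laws of $(\Phi^j\omega,\Phi^k\omega)$ and $(\Phi^j\omega,\Phi^k\omega')$ for all integers $j,k$. We obtain a realization for which $\xi_m$ is weakly null and
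$$\langle U^j\xi_m,U^k\xi_m\rangle\to\mathbf 1\{j=k\},\qquad \langle U^j\xi_m,PU^k\xi_m\rangle\to p_{j-k}.$$
Both limits become zero when the first argument is conjugated.

Set $z=n^{-1/2}\sum_{j=1}^n\lambda^{-j}U^j\xi_m$. Telescoping gives $\|(U-\lambda)z\|\le2/\sqrt n$. As $m\to\infty$, $z$ tends weakly to zero, $\|z\|\to1$, $\langle\bar z,Sz\rangle\to0$, and
$$\langle z,Sz\rangle\to1-\gamma\sum_{|k|<n}(1-|k|/n)\,p_k\lambda^k .$$
Choosing $m=m(n)$ large enough proves the lemma. □

*Proof of Theorem 4.1, (a)⇒(b).* Fix a nonreal $\lambda$ on the circle, $y\in L^2$, and a small $\epsilon>0$. Put $f_n=z_n+\epsilon y$, and use its real and imaginary parts as two features. Define
$$D=\operatorname{diag}(s(\lambda),\overline{s(\lambda)}),\qquad \Lambda=\operatorname{diag}(\lambda,\bar\lambda),\qquad Y=(y,\bar y):\mathbb C^2\to L^2 .$$
Both $S$ and $U$ commute with complex conjugation. By Lemma A.1, the matrices of the forms $\langle\cdot,S\cdot\rangle$ and $\langle\cdot,SU\cdot\rangle$ on $(f_n,\bar f_n)$ therefore converge to
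$$D+\epsilon^2Y^*SY\qquad\text{and}\qquad D\Lambda+\epsilon^2Y^*SUY.$$
The first is invertible for small $\epsilon$, so the two features are independent for large $n$. The matrix of $B$ converges to
$$(D+\epsilon^2Y^*SY)^{-1}(D\Lambda+\epsilon^2Y^*SUY)=\Lambda+\epsilon^2D^{-1}(Y^*SUY-Y^*SY\Lambda)+O(\epsilon^4).$$
By (a), this limit has spectral radius at most one. Since $\lambda$ is a simple eigenvalue of $\Lambda$, the limit has an eigenvalue
$$\lambda\Big[1-\epsilon^2\,\frac{\langle y,S(I-\bar\lambda U)y\rangle}{s(\lambda)}\Big]+O(\epsilon^4).$$
The fraction must have nonnegative real part, which is (2). The cases $\lambda=\pm1$ follow by continuity. □

### A.2 The multiplier

Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a Laurent series.

**Lemma A.2 (Factorization).** *Let $s(\lambda)=1-\sum_kb_k\lambda^k$, with $b_k\ge0$ and $\beta=\sum_kb_k<1$. There is a real power series $h$, determined by $\arg s$ alone, such that $h(0)=1$, $s(\lambda)/h(1/\lambda)>0$ on the circle, and*
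$$\|h\|_1,\ \|1/h\|_1\le\frac1{1-\beta},\qquad \|s(\lambda)/h(1/\lambda)\|_1\le4 .$$

*Proof.* If $\beta=0$, take $h=1$. Otherwise let $Z_m$ be the random walk with step law $b_k/\beta$. Then $-\log s=\sum_kc_k\lambda^k$, where
$$c_k=\sum_{m\ge1}\frac{\beta^m}{m}\Pr(Z_m=k)\ge0,\qquad\sum_kc_k=-\log(1-\beta).$$
Define $h(w)=\exp\sum_{k\ge1}(c_k-c_{-k})w^k$. The first two norm bounds follow from submultiplicativity of $\|\cdot\|_1$. The identity
$$\arg s(e^{i\theta})=-\sum_{k\ge1}(c_k-c_{-k})\sin k\theta$$
shows that $\arg s$ determines $h$.

With $s_+(w)=\exp(-\sum_{k\ge1}c_kw^k)$,
$$s(\lambda)/h(1/\lambda)=e^{-c_0}s_+(\lambda)s_+(1/\lambda),$$
which is positive on the circle. The Spitzer–Baxter identity (Feller, 1971, §XVIII.3) states that
$$s_+(w)=1-\mathbb E[\beta^Nw^{Z_N};N<\infty],\qquad N=\min\{m\ge1:Z_m>0\}.$$
Hence $\|s_+\|_1\le2$, which gives the last bound. □

From now on $h$ is the series attached to the symbol $s$ of Section 4.1, and $V=s(U)|s(U)|^{-1}$. Then
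$$h(U^*)=V|h(U)|,\qquad |h(U)|\succeq(1-\gamma)I. \tag{6}$$
The next two lemmas hold for any unitary $U$, with $s$ and $h$ held fixed.

**Lemma A.3 (Commuting weights).** *Suppose that $T$ commutes with $U$, $\|I-T\|\le\gamma$, and (2) holds with $T$ in place of $S$. Then $Q=V^*T$ is self-adjoint and $Q\succeq(1-\gamma)I$.*

*Proof.* Partition the circle into arcs $[\theta_0,\theta_0+\epsilon)$ of small length $\epsilon$. The corresponding spectral subspaces of $U$ reduce $T$. On one of them write $U=e^{i\Theta}$, and take $\phi=\theta_0-\epsilon$ or $\phi=\theta_0+2\epsilon$. Then, respectively,
$$I-e^{-i\phi}U=\mp iD\,e^{i(\Theta-\phi)/2},\qquad D=2\big|\sin\tfrac{\Theta-\phi}2\big| .$$
The operator $D$ is positive and invertible, and it commutes with $T$. Congruence of (2) by $D^{-1/2}$ at $\lambda=e^{i\phi}$ gives
$$\operatorname{Re}\big[\mp iQ\,e^{i(\psi(\Theta)-\psi(\phi)+(\Theta-\phi)/2)}\big]\succeq0 .$$
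Since $\psi$ is uniformly continuous, the exponential tends to $I$ in norm as $\epsilon\to0$, uniformly over the arcs. The two signs together give $Q=Q^*$.

Finally, $Q\operatorname{Re}V=\operatorname{Re}T\succeq(1-\gamma)I$. The factor $\operatorname{Re}V$ commutes with $Q$ and is positive, invertible, and at most $I$. Thus $Q\succeq(1-\gamma)I$. □

### A.3 From the operator inequality to a rollout bound

**Lemma A.4 (Energy estimate).** *Suppose that $\|I-S\|\le\gamma$ and that (1) and (2) hold. There is a self-adjoint $Q\succeq(1-\gamma)I$ commuting with $U$ such that, for all $f\in\mathcal X$ and $H\ge0$,*
$$\langle B^Hf,\,|h(U)|\,Q\,B^Hf\rangle\le2\operatorname{Re}\langle f,Sf\rangle . \tag{7}$$
*If $SU=US$, one can take $Q=V^*S$.*

*Proof.* We run the learned model for $H$ steps, then continue with the true dynamics under slow damping. For $0<r<1$, define
$$f_k=0\ \ (k<0),\qquad f_k=B^kf\ \ (0\le k\le H),\qquad f_{H+j}=r^jU^jf_H\ \ (j\ge1).$$
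Let $y_k=\sum_{l\ge0}h_lf_{k-l}$ and $F(w)=\sum_kf_kw^k$. By Parseval's identity, with normalized measure on the circle,
$$\operatorname{Re}\sum_{k\ge0}\langle y_k,S(f_k-Uf_{k-1})\rangle=\int_{|w|=1}\operatorname{Re}\big[\overline{h(w)}\,\langle F(w),S(I-wU)F(w)\rangle\big]\ge0 .$$
The inequality is (2) at $\lambda=\bar w$, because $h(\bar\lambda)$ is a positive multiple of $s(\lambda)$.

The term $k=0$ is $\langle f,Sf\rangle$. For $1\le k\le H$ we have $y_k\in\mathcal X$, so those terms vanish by (1). Therefore
$$(1-r)\sum_{j\ge1}r^{j-1}\operatorname{Re}\langle y_{H+j},SU^jf_H\rangle\le\operatorname{Re}\langle f,Sf\rangle. \tag{8}$$
With $C=\max_{k\le H}\|f_k\|$,
$$\|y_{H+j}-r^jU^jh(U^*)f_H\|\le C\Big[\sum_{l\ge0}|h_l|(1-r^l)+2\sum_{l>j}|h_l|\Big].$$
Since $\|h\|_1<\infty$, the average of this bound under the weights $(1-r)r^{j-1}$ tends to zero as $r\uparrow1$. The left side of (8) is thus
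$$\frac r{1+r}\operatorname{Re}\langle h(U^*)f_H,T_rf_H\rangle+o(1),\qquad T_r=(1-r^2)\sum_{j\ge1}r^{2j-2}U^{-j}SU^j .$$

Let $T$ be a weak-operator cluster point of $T_r$ as $r\uparrow1$. It commutes with $U$, because $\|U^*T_rU-T_r\|\le2(1-r^2)\|S\|$. The conditions $\|I-S\|\le\gamma$ and (2) are convex in $S$, weakly closed, and invariant under conjugation by $U$. Hence $T$ satisfies them too.

Lemma A.3 gives $T=VQ$. By (6),
$$\langle h(U^*)f_H,Tf_H\rangle=\langle f_H,|h(U)|Qf_H\rangle,$$
so (8) yields (7). If $SU=US$, then $T_r=S$. □

*Proof of Theorem 4.1, (b)⇒(c)⇒(a).* Equations (6) and (7) give
$$(1-\gamma)^2\|B^Hf\|^2\le2(1+\gamma)\|f\|^2,$$
which implies (c). A matrix with bounded powers has spectral radius at most one. □

*Proof of Corollary 4.2.* For $f\in\mathcal X$, let $u=(U-B)f$. Equation (1) gives $\Pi u=\gamma\Pi Pu$, and $(I-\Pi)u=(I-\Pi)Uf$. Hence $\|u\|^2\le\gamma^2\|u\|^2+\varepsilon^2\|f\|^2$, the usual TD projection estimate. Apply it to each term of
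$$U^Hf-B^Hf=\sum_{k=0}^{H-1}U^{H-1-k}(U-B)B^kf. \qquad □$$

### A.4 Time-homogeneous transitions

*Proof of Theorem 4.3.* **The criterion.** Let $Q=V^*S$. Condition (i) is equivalent to $Q=Q^*$, so it is necessary by Theorem 4.1 and Lemma A.3. Assume (i). The last step of the proof of Lemma A.3 gives $Q\succeq(1-\gamma)I$.

Put $\Psi(\theta)=\psi(\theta)+\theta/2$. At $\lambda=e^{i\phi}$, the left side of (2) equals $|s(\lambda)|\,Q\,\kappa_\phi(U)$, where
$$\kappa_\phi(e^{i\theta})=2\sin\tfrac{\theta-\phi}2\,\sin\big(\Psi(\theta)-\Psi(\phi)\big).$$
The spectrum of $U$ is the whole circle. So (2) holds exactly when $\sin(\Psi(\theta)-\Psi(\phi))\ge0$ for all $\phi<\theta<\phi+2\pi$. For nearby $\theta$ and $\phi$, this forces the continuous function $\Psi$ to be nondecreasing. Conversely, if $\Psi$ is nondecreasing, the difference lies in $[0,\pi]$, because $\Psi(\phi+2\pi)=\Psi(\phi)+\pi$.

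**A dual energy estimate.** Now assume stability. Taking adjoints in (2) and replacing $\lambda$ by $\bar\lambda$ shows that $(S^*,U^*)$ satisfies (2) with the same $s$. Its operators $Q$ and $|h(U)|$ are unchanged, since $s$ and $h$ have real coefficients.

Let $\tilde B$ solve (1) on $\mathcal X$ for $(S^*,U^*)$. For $f,y\in\mathcal X$,
$$\langle\tilde By,Sf\rangle=\langle y,USf\rangle=\langle y,SUf\rangle=\langle y,SBf\rangle .$$
Put $W=Q|h(U)|^{-1}=S\,h(U^*)^{-1}$. Iterate the last identity, then apply Cauchy–Schwarz and (7) for $\tilde B$:
$$|\langle y,SB^Hf\rangle|=|\langle\tilde B^Hy,VQf\rangle|\le\big(2\operatorname{Re}\langle y,Sy\rangle\big)^{1/2}\langle f,Wf\rangle^{1/2}.$$
Taking $y=B^Hf$ gives
$$(1-\gamma)\|B^Hf\|^2\le\operatorname{Re}\langle y,Sy\rangle\le2\|W\|\,\|f\|^2.$$
It remains to show $\|W\|\le5$.

**The norm of $W$.** Write $1/h=\sum_{j\ge0}g_jw^j$. Then $W=\sum_jg_jSU^{-j}$ is given by a real signed kernel $W(\omega,\cdot)$ of uniformly bounded total variation. Define
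$$p_k(\omega)=P(\omega,\{\Phi^k\omega\}),\qquad \pi_\omega=\sum_kp_k(\omega),\qquad s_\omega(\lambda)=1-\gamma\sum_kp_k(\omega)\lambda^k .$$
The masses $a_k(\omega)=W(\omega,\{\Phi^k\omega\})$ are the coefficients of $s_\omega(\lambda)/h(1/\lambda)$. Off the orbit of $\omega$, the kernel has total variation at most $\gamma(1-\pi_\omega)\|1/h\|_1$.

The operator $W$ is self-adjoint and commutes with $U$. Hence the signed measure $\nu=\mu(d\omega)W(\omega,d\omega')$ is symmetric and $(\Phi\times\Phi)$-invariant. It is therefore invariant under
$$(\omega,\omega')\mapsto(\Phi^{-k}\omega',\Phi^{-k}\omega),$$
which sends $(\omega,\Phi^k\omega)$ to $(\omega,\Phi^{-k}\omega)$. Thus $a_k=a_{-k}$ almost everywhere.

It follows that $s_\omega(\lambda)/h(1/\lambda)$ is real on the circle. It never vanishes and is positive at $\lambda=1$, so it is positive throughout. Hence $\arg s_\omega=\arg s$, and Lemma A.2 applied to $s_\omega$ produces the same $h$. That lemma gives
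$$\sum_k|a_k(\omega)|\le4,\qquad \gamma(1-\pi_\omega)\|1/h\|_1\le\frac{\gamma(1-\pi_\omega)}{1-\gamma\pi_\omega}\le1 .$$
The first marginal of $|\nu|$ is thus at most $5\mu$, and by symmetry so is the second. Cauchy–Schwarz gives $\|W\|\le5$, proving (3). □

### A.5 Transitions with a density

*Proof of Theorem 4.5.* Since $\mu$ is atomless, every $p_k$ vanishes and $s\equiv1$. The two conditions on $\rho$ say that $P=P^*$ and $PU=UP$. By Theorem 4.3, the equivalence follows once we show that stability implies $PU=UP$.

On square-summable two-sided sequences in $L^2$, define
$$\mathcal B(\mathbf u,\mathbf v)=\sum_{k\in\mathbb Z}\langle u_k,S(v_k-Uv_{k-1})\rangle .$$
By (2) and Parseval's identity, the Hermitian form $[\mathbf u,\mathbf v]=\mathcal B(\mathbf u,\mathbf v)+\overline{\mathcal B(\mathbf v,\mathbf u)}$ is positive semidefinite.

Take a bounded $f$, and set $u_k=r^{|k|}U^kf$ and $t_k=\langle U^kf,SU^kf\rangle$. Then
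$$\mathcal B(\mathbf u,\mathbf u)=(1-r)\sum_{k\ge0}r^{2k}t_{-k}-(1-r)\sum_{k\ge1}r^{2k-1}t_k,$$
where
$$t_k=\|f\|^2-\gamma\iint\rho(\omega,\omega')\,\overline{f(\Phi^k\omega)}f(\Phi^k\omega')\,\mu(d\omega)\mu(d\omega').$$
By Birkhoff's theorem for $\Phi\times\Phi$ and dominated convergence, $t_k$ has the same Cesàro limit in both time directions. The Abel limits then agree as well, so $[\mathbf u,\mathbf u]\to0$ as $r\uparrow1$.

Let $\mathbf v$ equal an arbitrary $y\in L^2$ at index zero and vanish elsewhere. Cauchy–Schwarz gives
$$[\mathbf u,\mathbf v]=\langle f,Sy\rangle-r\langle Uf,SUy\rangle+(1-r)\overline{\langle y,Sf\rangle}\longrightarrow0 .$$
Bounded functions are dense, so $S=U^*SU$. Since $\gamma>0$, $PU=UP$.

If $\Phi$ is weakly mixing, then $\Phi\times\Phi$ is ergodic, and an invariant density is constant. □

## B Proofs for the Pairing Rules

*Proof of Proposition 5.1.* The operator $S$ has eigenvalue $1-\gamma$ on components shared across labels, and $1+\gamma/(M-1)$ on difference components. Let $\chi$ be the larger eigenvalue divided by the smaller. In the $S$-inner product, $U$ is unitary and $B$ is its orthogonal compression. Hence $G_H^2\le\chi$.

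For the lower bound we use slowly rotating projections, as in the quantum Zeno effect. Choose a real difference vector $v_{\rm d}$ and a real shared vector $v_{\rm s}$ in $\mathbb R^M$, each of unit $S$-norm. By Rokhlin's lemma, there is a set $E\subset\Omega_0$ of positive measure such that $E,\Phi^{-1}E,\dots,\Phi^{-H}E$ are disjoint. Take the features
$$f_k=(U^k\mathbf 1_E)\otimes\Big(\cos\tfrac{k\pi}{2H}\,v_{\rm d}+\sin\tfrac{k\pi}{2H}\,v_{\rm s}\Big),\qquad0\le k\le H .$$
They are $S$-orthogonal with equal $S$-norms, and $Bf_k=\cos(\frac\pi{2H})f_{k+1}$ for $k<H$. Since $\|f_H\|^2/\|f_0\|^2=\chi$,
$$G_H^2\ge\chi\cos^{2H}\!\big(\tfrac\pi{2H}\big)\longrightarrow\chi. \qquad □$$

*Proof of Proposition 5.2.* For $P=U^{\pm k}$,
$$-\psi'(\theta)=\pm k\operatorname{Re}\frac{\gamma z}{1-\gamma z},\qquad z=e^{\pm ik\theta}.$$
The real part ranges over $[-\frac\gamma{1+\gamma},\frac\gamma{1-\gamma}]$. Theorem 4.3 gives both thresholds.

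Now let $P=U$, and suppose $Bf=\alpha f$ with $\|f\|=1$. Put $m_j=\langle f,U^jf\rangle$ and $m=|m_1|$. Equation (1) gives
$$\alpha=\frac{m_1-\gamma m_2}{1-\gamma m_1}=m_1-\gamma\,\frac{m_2-m_1^2}{1-\gamma m_1}.$$
Moreover,
$$|m_2-m_1^2|=|\langle U^*f-\bar m_1f,\ Uf-m_1f\rangle|\le1-m^2.$$
With $u=1-\gamma m\in[1-\gamma,1]$, it follows that
$$|\alpha|\le m+\frac{\gamma(1-m^2)}{1-\gamma m}=\frac1\gamma\Big(3-2u-\frac{1-\gamma^2}u\Big). \tag{9}$$
For $\gamma\ge1/3$, the maximizer $u=\sqrt{(1-\gamma^2)/2}$ is admissible and gives (5).

For sharpness, write the maximizing $m$ as $\cos\theta$ and apply Lemma A.1 at $\lambda=e^{i\theta}$. Let the scalar feature $x_n$ be the real or imaginary part of $z_n$, whichever has larger norm. Then $(U^j+U^{-j}-2\cos j\theta)x_n\to0$, so the normalized moments satisfy $m_j\to\cos j\theta$. The fitted coefficient tends to
$$\frac{m-\gamma(2m^2-1)}{1-\gamma m},$$
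which is the right side of (9). □

*Proof of Proposition 5.3.* Let $C(t)=\Pi e^{tL}|_{\mathcal X}$. For $f,y$ in the domain of $L$, the function $\langle y,e^{tL}f\rangle$ has continuous second derivative $-\langle Ly,e^{tL}Lf\rangle$. Since $J^*=-J$,
$$C(t)=I+tJ+\tfrac12t^2(J^2-R^*R)+o(t^2).$$
Write $S/(1-\gamma)=\sum_k\sigma_kU^k$, so that $\sum_k\sigma_k=1$ and $\sum_kk\sigma_k=-\delta$. By (1), $B=C_0^{-1}C_1$, where $C_j=\sum_k\sigma_kC((k+j)\tau)$. The expansion gives
$$C_0=I-\delta\tau J+O(\tau^2),\qquad C_1-C_0=\tau J+\big(\tfrac12-\delta\big)\tau^2(J^2-R^*R)+o(\tau^2).$$
Consequently
$$B=I+\tau J+\tfrac12\tau^2J^2+\big(\delta-\tfrac12\big)\tau^2R^*R+o(\tau^2),$$
as claimed. Because $e^{\tau J}$ is unitary,
$$|\det B|=1+\big(\delta-\tfrac12\big)\tau^2\operatorname{tr}(R^*R)+o(\tau^2).$$
When $\delta>\frac12$ and $R\ne0$, this exceeds one for small $\tau$, so some eigenvalue lies outside the unit circle. □
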